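# Tree dependent sampling with the original reordering algorithm

Claude

*Autonomous unpublished manuscript*

### A sharp criterion and the optimal rate

**Abstract.** Copula-based hierarchical risk aggregation is usually simulated with the sample reordering algorithm of Arbenz, Hummel and Mainik. Derendinger proved that a much more expensive modification of this algorithm approximates the tree dependent distribution on a tree with three discrete risks. He left general marginals and the original algorithm open.

We settle both questions on every tree. The reordered sample agrees with an i.i.d. tree dependent sample outside a vanishing fraction of its rows if and only if the tree dependent distribution is absolutely continuous with respect to the product of its marginals. For Gaussian, Student, Clayton, Gumbel and Frank copulas, only $O(\sqrt n)$ of the $n$ rows need to be changed on average, uniformly over all marginals. This order is optimal.

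## 1 Introduction

Which distribution does sample reordering actually simulate? An insurer who aggregates risks along a tree specifies one copula at each branching node. These copulas and the marginals determine the law of the total loss, but many other quantities require the joint law of the individual risks.

**Example 1.1.** A company writes motor and storm business in two countries. It combines the motor losses $X_{1,1},X_{1,2}$ with one copula, the storm losses $X_{2,1},X_{2,2}$ with a second, and the two subtotals with a third. The loss $X_{1,1}+X_{2,1}$ in the first country cuts across the tree, and the model does not determine its law. The reordering algorithm nevertheless returns scenarios for all four risks. Before using them for this loss, one needs to know what they approximate.

Arbenz, Hummel and Mainik [2] showed that a conditional independence assumption selects one joint law, the *tree dependent distribution*. Building on Iman and Conover [5], they formulated the reordering algorithm and obtained convergence for the subtotals at each node. Mainik [6] proved strong uniform consistency of the sum distribution for absolutely continuous copulas. He obtained the rate $n^{-1/2}$ under further conditions, and also discussed the joint distribution function at a single node. Côté and Genest [3] developed the construction and fitting of such models. A resampling variant was recently used in [12] for joint simulation of the leaves, without a limit theorem.

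The closest result is due to Derendinger [4, Theorem 4.5]. He introduced a modified reordering algorithm (MRA), whose running time is exponential in the number of levels. For three leaves, discrete marginals and a class of absolutely continuous copulas, he proved that its empirical distribution function converges uniformly and almost surely to the tree dependent one. An extension to larger trees is sketched in his appendix. For the original algorithm he gave numerical evidence in a Gaussian model.

We prove two theorems about the original algorithm on an arbitrary tree.

* Theorem 4.2 gives a necessary and sufficient condition for the output to agree with an i.i.d. tree dependent sample in all but $o(n)$ rows. The condition covers arbitrary marginals with absolutely continuous copulas, and discrete marginals with arbitrary copulas. It implies Derendinger's uniform convergence, as well as convergence of each row in total variation.
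* Theorem 4.6 reduces the expected number of exceptional rows to the optimal order $\sqrt n$ for the usual copula families. Densities may be unbounded, tail dependence is allowed, and nothing is assumed about the marginals.

The main difficulty is that changing a few rows at one node can shift almost all ranks, and so change almost all rows at the next node. For the first theorem we use the fact that reordering commutes with the deletion of rows, together with the blowing-up principle [1]. For the second we compare the exact laws of the outputs of sizes $n$ and $n-1$, and apply Marton's sequential coupling [7]. A related qualitative result for one bivariate node is Mukherjee's local limit theorem for the ranks of a sample with a positive continuous density [9].

**Organisation of the paper.** Sections 2 and 3 describe the model and the algorithms. Section 4 contains the theorems, their proofs and a counterexample. Section 5 concludes, and the Appendix checks the standard copula families.

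## 2 Hierarchical risk aggregation

### 2.1 The aggregation tree model

Let $\tau$ be a finite rooted tree with root $\varnothing$, leaves $\mathscr L$ and branching nodes $\mathscr B$. The children of $I\in\mathscr B$ are $(I,1),\dots,(I,N_I)$. An *aggregation tree model* assigns a distribution $F_J$ on $\mathbb R$ to each leaf $J$ and an $N_I$-dimensional copula $C_I$ to each $I\in\mathscr B$. We identify distribution functions with their measures and write $F^{-1}$ for the quantile function.

Working upwards, let $G_I$ be the law of $(F_{I,j}^{-1}(U_j))_{j\le N_I}$ for $U\sim C_I$, and let $F_I$ be the law of the sum of this vector. When a single node $I$ is under discussion, we abbreviate $N_I,C_I,G_I,F_{I,j}$ to $d,C,G,F_j$, and similarly for other objects.

### 2.2 The tree dependent distribution

Let $S(y)$ denote the sum of the coordinates of $y$. The conditional independence assumption requires that, given the subtotal at a node, the risks below it are independent of all other risks. It determines the law $P_I$ of the leaves below $I$ [2]. Namely, $P_J=F_J$ at a leaf, and

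$$
P_I(dy_1,\dots,dy_d)=\int G(ds)\prod_{j=1}^d P_j(dy_j\mid S=s_j). \tag{2.1}
$$

The tree dependent distribution is $P=P_\varnothing$.

To handle atoms we use the distributional transform

$$
\Psi_J(x,w)=F_J(x-)+wF_J(\{x\}),\qquad x\in\mathbb R,\ w\in[0,1].
$$

It is nondecreasing in the lexicographic order. If $X\sim F_J$ and $W$ is an independent uniform variable, then $V=\Psi_J(X,W)$ is uniform and $F_J^{-1}(V)=X$ almost surely [10]. We call $V$ a *score*.

Suppose that $C$ has a density $c$. Take independent pairs $(Y_j,W_j)\sim P_j\otimes\mathrm{Leb}$ with scores $V_j=\Psi_j(S(Y_j),W_j)$. Then

$$
P_I(A)=E\big[c(V)\,\mathbf 1\{(Y_1,\dots,Y_d)\in A\}\big]. \tag{2.2}
$$

Indeed, weighting by $c(V)$ gives $V$ the law $C$. It preserves the conditional law of $(Y_j)_j$ given $V$, which is $\bigotimes_jP_j(\cdot\mid S=F_j^{-1}(V_j))$.

## 3 The sample reordering algorithm

### 3.1 Definition of the algorithm

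An *array* is a list of $n$ vectors, called rows. Ties are broken uniformly at random.

**Algorithm 3.1** ([2]). At each leaf $J$, independently, draw an i.i.d. sample of size $n$ from $F_J$. At each branching node, from the bottom upwards, apply the following *reordering step* to the arrays $Y_1,\dots,Y_d$ of its children.

1. Attach an independent uniform tie-breaker $W_j^i$ to each row $Y_j^i$. Sort $Y_j$ lexicographically by $(S(Y_j^i),W_j^i)$, obtaining $Y_j^{(1)},\dots,Y_j^{(n)}$.
2. Draw a fresh i.i.d. sample $U^1,\dots,U^n$ from $C$. Let $R_j^k$ be the rank of $U_j^k$ among $U_j^1,\dots,U_j^n$.
3. Return the rows $\big(Y_1^{(R_1^k)},\dots,Y_d^{(R_d^k)}\big)$, $k=1,\dots,n$.

The output of each step has exchangeable rows. We write $\boldsymbol X=(X^1,\dots,X^n)$ for the output at the root and $\mathbb P_n$ for its empirical measure.

### 3.2 The modified reordering algorithm

The MRA [4] repeats each step $n$ times on independent inputs and keeps one row from each repetition. Its law has a simple description. Put $\mu_{J,n}=F_J$ at the leaves. Let $\mu_{I,n}$ be the law of one output row of the step at $I$, when the inputs are independent i.i.d. samples of size $n$ from the laws $\mu_{(I,j),n}$. The MRA returns an i.i.d. sample of size $n$ from $\mu_{\varnothing,n}$.

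In [4] the rows of each step are listed in the order of the first input. Since that input is i.i.d., this does not affect the law of a row.

## 4 Tree dependent sampling

For arrays $y,z$, let $d_H(y,z)=\#\{k:y^k\ne z^k\}$. For probability measures, put $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$. Let $\|\mu-\nu\|_N$ be the same supremum over intersections of at most $N$ closed half-spaces. For $N=|\tau|$, this dominates the uniform distance between joint distribution functions. It also dominates that between the distribution functions of any sub-portfolio.

These sets form a Vapnik–Chervonenkis class. For an i.i.d. sample, the empirical error in $\|\cdot\|_N$ therefore has mean $O(n^{-1/2})$, uniformly in the underlying law. It exceeds any fixed positive number with exponentially small probability [13, Sections 2.6 and 2.14]. Here and below, *exponentially small* means at most $e^{-an}$ for some $a>0$ and all large $n$.

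### 4.1 Convergence towards the tree dependent distribution

**Definition 4.1.** A random array $Y$, given for every $n$, is *almost i.i.d. with law $\mu$* if, for every $\varepsilon>0$, it can be coupled with $Z\sim\mu^{\otimes n}$ so that $\Pr[d_H(Y,Z)>\varepsilon n]$ is exponentially small.

**Theorem 4.2.** *For every aggregation tree model, the following are equivalent.*

(a) *$G_I\ll F_{I,1}\otimes\dots\otimes F_{I,N_I}$ for every $I\in\mathscr B$.*

(b) *$P\ll\bigotimes_{J\in\mathscr L}F_J$.*

(c) *The output $\boldsymbol X$ of Algorithm 3.1 is almost i.i.d. with law $P$.*

(d) *The law of $X^1$ converges to $P$ in total variation.*

(e) *$\mathbb P_n(A)\to P(A)$ almost surely for every Borel set $A$.*

*Under these conditions, $\|\mathbb P_n-P\|_N\to0$ almost surely for every $N$. In particular, the empirical joint distribution function converges uniformly to the tree dependent one.*

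The almost sure statements hold however the runs for different $n$ are coupled. Condition (a) holds at every node with an absolutely continuous copula, because $G$ and $\bigotimes_jF_j$ are the images of $C$ and Lebesgue measure under the same map. It also holds, for any copula, when the children are discrete.

We need three auxiliary results. For a set $A$ of arrays, write $A^r=\{z:d_H(z,A)\le r\}$.

**Auxiliary result 1.** *Let $\varepsilon>0$ and $\beta\ge0$. Suppose that a random array $Y$ and a probability measure $\mu$ satisfy*

$$
\Pr[Y\in A]\le e^{\varepsilon^2n/4}\mu^{\otimes n}(A^{\varepsilon n})+\beta
$$

*for every compact $A$. Then $Y$ can be coupled with $Z\sim\mu^{\otimes n}$ so that $\Pr[d_H(Y,Z)>2\varepsilon n]\le\beta+e^{-\varepsilon^2n/4}$.*

*Proof.* Fix a nonempty compact $A$ and put $f=(d_H(Z,A)-\varepsilon n)_+$. Changing one row changes $f$ by at most one. By McDiarmid's inequality [8], each of the events $f\ge Ef+t$ and $f\le Ef-t$ has probability at most $e^{-2t^2/n}$.

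If $\mu^{\otimes n}(A^{\varepsilon n})\ge e^{-\varepsilon^2n/2}$, the lower tail bound gives $Ef\le\varepsilon n/2$. The upper tail bound then gives $\mu^{\otimes n}(A^{2\varepsilon n})\ge1-e^{-\varepsilon^2n/2}$. Otherwise, the hypothesis gives $\Pr[Y\in A]\le\beta+e^{-\varepsilon^2n/4}$. In both cases,

$$
\Pr[Y\in A]\le\mu^{\otimes n}(A^{2\varepsilon n})+\beta+e^{-\varepsilon^2n/4}.
$$

We now use Strassen's theorem [11]. If $\Delta$ is a closed relation between Polish spaces and $\nu(A)\le\nu'(\Delta(A))+\eta$ for all compact $A$, then some coupling of $\nu,\nu'$ gives $\Delta$ mass at least $1-\eta$. Apply this to $\Delta=\{d_H\le2\varepsilon n\}$. ∎

**Auxiliary result 2.** *Suppose that the inputs $Y_1,\dots,Y_d$ of the step at $I$ are independent and almost i.i.d. with laws $P_1,\dots,P_d$. If $C$ has a density $c$, the output $Y$ is almost i.i.d. with law $P_I$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. Choose $\delta\in(0,\varepsilon)$ so small that, with $m=n-\lfloor\delta n\rfloor$,

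$$
\binom nm^{d+1}\le e^{\varepsilon^2n/8}\qquad\text{for all }n. \tag{4.1}
$$

Choose a continuous, strictly positive probability density $\tilde c$ on $[0,1]^d$ with $\|c-\tilde c\|_1\le\delta/4$. Then choose $\kappa\in(0,\delta/(2d))$ such that

$$
\tilde c(u)\le e^{\varepsilon^2/8}\tilde c(v)\qquad\text{whenever }|u-v|_\infty\le3\kappa. \tag{4.2}
$$

Define $\tilde P$ by (2.2) with $\tilde c$ in place of $c$. It is a probability measure, and $\|\tilde P-P_I\|_{TV}\le\delta/8$.

**Step 1: deleting rows.** Couple each $Y_j$ with $Z_j\sim P_j^{\otimes n}$ as in Definition 4.1, with tolerance $\kappa$. Take these pairs independent of one another, of the copula sample and of the tie-breakers. The scores $V_j^i=\Psi_j(S(Z_j^i),W_j^i)$ are i.i.d. uniform.

Independently mark each $U^k$ with probability $\min(1,\tilde c(U^k)/c(U^k))$. On the event that it is marked, $U^k$ has the sub-probability density $\min(c,\tilde c)$. Outside an event of exponentially small probability $\beta_n$, all of the following hold:

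* $d_H(Y_j,Z_j)\le\kappa n$ for every $j$;
* the empirical distribution functions of $(U_j^k)_k$ and $(V_j^i)_i$ are uniformly within $\kappa$ of the identity, for every $j$;
* at most $\delta n/2$ copula points are unmarked.

At least $m$ output rows then use a marked copula point and only input rows with $Y_j^i=Z_j^i$. Let $\mathcal K$ index $m$ such rows, and let $\mathcal J_j$ index the rows of $Y_j$ that they use. Deletion preserves relative order. Hence the output rows in $\mathcal K$ are exactly the output of a reordering step of size $m$, with inputs $(Z_j^i,W_j^i)_{i\in\mathcal J_j}$ and copula points $(U^k)_{k\in\mathcal K}$.

The ranks of a common row in $Y_j$ and $Z_j$ differ by at most $\kappa n$. Thus, if $\bar V^k$ is the vector of scores of the input rows assigned to $k\in\mathcal K$,

$$
|\bar V^k-U^k|_\infty\le3\kappa. \tag{4.3}
$$

**Step 2: a change of measure.** Now fix deterministic sets $\mathcal K,\mathcal J_1,\dots,\mathcal J_d$ of size $m$. Let $\bar Y$ be the output of the corresponding step of size $m$, with score vectors $\bar V^k$. For a compact $A$, let $A_{\mathcal K}$ be its projection onto the rows in $\mathcal K$.

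Let $E_0$ denote expectation when the copula points are uniform on $[0,1]^d$. Under $E_0$, the step permutes independent i.i.d. samples independently and uniformly. Its output rows, with their tie-breakers, are therefore i.i.d. with law $\bigotimes_j(P_j\otimes\mathrm{Leb})$. By $\min(c,\tilde c)\le\tilde c$ and (4.2),

$$
\begin{aligned}
&\Pr\big[\bar Y\in A_{\mathcal K};\ \text{all }k\in\mathcal K\text{ are marked and satisfy (4.3)}\big]\\
&\qquad\le e^{\varepsilon^2n/8}E_0\Big[\mathbf 1\{\bar Y\in A_{\mathcal K}\}\prod_{k\in\mathcal K}\tilde c(\bar V^k)\Big]\\
&\qquad=e^{\varepsilon^2n/8}\tilde P^{\otimes m}(A_{\mathcal K})
\le e^{\varepsilon^2n/8}\tilde P^{\otimes n}(A^{\varepsilon n}).
\end{aligned}
$$

Sum over the index sets and use (4.1). This gives the hypothesis of Auxiliary result 1 with $\mu=\tilde P$ and $\beta=\beta_n$.

Finally, couple $\tilde P^{\otimes n}$ and $P_I^{\otimes n}$ maximally in each row. By Hoeffding's inequality, more than $\varepsilon n$ rows differ only with exponentially small probability. Gluing the two couplings proves the claim with tolerance $3\varepsilon$. ∎

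**Auxiliary result 3.** *Auxiliary result 2 remains true if absolute continuity of $C$ is replaced by $G\ll\bigotimes_jF_j$.*

*Proof.* Let $g$ be the density of $G$ with respect to $\bigotimes_jF_j$. Put $x_j^k=F_j^{-1}(U_j^k)$ and $\hat U_j^k=\Psi_j(x_j^k,\hat W_j^k)$, using fresh independent uniform variables $\hat W_j^k$. The law of $\hat U^k$ is a copula with density $g(F_1^{-1}(u_1),\dots,F_d^{-1}(u_d))$. It defines the same $G$ and $P_I$. By Auxiliary result 2, it suffices to compare the steps driven by $U$ and by $\hat U$. Denote the ranks of $\hat U$ by $\hat R_j^k$.

Write $S_j^{(r)}$ for the $r$-th smallest row sum of $Y_j$. A *block* is a maximal set of positions on which $S_j^{(r)}$ is constant. Given the inputs, $U$ and $\hat U$, choose a permutation $\sigma_j$ that preserves each block and satisfies $\sigma_j(\hat R_j^k)=R_j^k$ whenever these two ranks lie in the same block.

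The tie-breakers order the blocks independently and uniformly. Thus $(Y_j^{(\sigma_j(r))})_{j,r}$ has the same conditional law as $(Y_j^{(r)})_{j,r}$, and we may use it as the sorted input of the second step. The two outputs then agree in row $k$ unless

$$
S_j^{(R_j^k)}\ne S_j^{(\hat R_j^k)}\quad\text{for some }j. \tag{4.4}
$$

If $x_j^k$ is not an atom of $F_j$, it is almost surely untied, and $R_j^k=\hat R_j^k$.

For atoms, fix $\kappa>0$. Outside an event of exponentially small probability, the empirical distribution functions of $U_j$, $\hat U_j$ and the row sums of $Y_j$ are uniformly within $\kappa$ of their limits. If $U_j^k$ and $\hat U_j^k$ both belong to $(F_j(x-)+2\kappa,F_j(x)-2\kappa)$ for an atom $x$, then both sides of (4.4) equal $x$.

Hence (4.4) requires some $U_j^k$ or $\hat U_j^k$ to lie in a fixed set of Lebesgue measure at most $\sum_x\min(4\kappa,F_j(\{x\}))$. This tends to zero with $\kappa$. For any $\varepsilon>0$ and sufficiently small $\kappa$, Hoeffding's inequality shows that more than $\varepsilon n$ rows differ only with exponentially small probability. ∎

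*Proof of Theorem 4.2.* The arrays of different children are independent. Induction from the leaves, using Auxiliary result 3, shows that (a) implies (c).

The empirical measures of two arrays differ by at most $d_H/n$ on every set. Hence (c), the exponential bounds for i.i.d. samples and the Borel–Cantelli lemma give (e) and the final assertion. Exchangeability gives $\Pr[X^1\in A]=E\,\mathbb P_n(A)$, so (c) also implies (d).

Each output row consists of one draw from each leaf. There are finitely many such combinations, and each fixed combination has law $\bigotimes_JF_J$. If $A$ is null for this product, then $\mathbb P_n(A)=0$ almost surely. Thus either (d) or (e) implies (b).

Finally, assume (b). Then $P_I$ has a density with respect to the product of its leaf marginals. It gives no mass to the set where the marginal density of some $P_j$ vanishes, so $P_I\ll\bigotimes_jP_j$. Taking sums gives (a). ∎

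**Corollary 4.3.** *Theorem 4.2 also holds for the MRA.*

*Proof.* Only the implication from (a) to (c) needs a new argument. If $\mu_{(I,j),n}\to P_j$ in total variation, rowwise maximal coupling shows that i.i.d. samples from these laws are almost i.i.d. with law $P_j$. Auxiliary result 3 and exchangeability then give $\mu_{I,n}\to P_I$ in total variation. Continue to the root and couple rowwise once more. ∎

**Remark 4.4.** Every output row has exactly the marginals $F_J$. By truncation, (e) therefore implies $\int f\,d\mathbb P_n\to\int f\,dP$ in probability whenever $|f(x)|\le\sum_Jg_J(x_J)$ with $g_J\in L^1(F_J)$. In particular, sample covariances converge when the marginals have finite variances. This explains the experiment in [4, Section 3.3].

### 4.2 The rate of convergence

Put $\theta(x)=x(1-x)$ and $\ell(u)=1+\sum_j|\log\theta(u_j)|$.

**Definition 4.5.** A copula is *regular* if it has a positive $C^2$ density $c$ on $(0,1)^d$ and, for some $b\ge1$ and all $i,j,u$,

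$$
\theta(u_j)|\partial_j\log c(u)|+\theta(u_i)\theta(u_j)|\partial_i\partial_j\log c(u)|\le b\,\ell(u)^b. \tag{4.5}
$$

In every dimension, this includes the nonsingular Gaussian and Student copulas, the Gumbel copulas, and the Clayton and Frank copulas with positive parameter. See the Appendix.

**Theorem 4.6.** *Suppose that all copulas of the model are regular with constant $b$. There is $K=K(\tau,b)$ such that, for all marginals and all $n$, the output $\boldsymbol X$ of Algorithm 3.1 can be coupled with $\boldsymbol Z\sim P^{\otimes n}$ so that*

$$
E\,d_H(\boldsymbol X,\boldsymbol Z)\le K\sqrt n. \tag{4.6}
$$

*Consequently,*

$$
E\|\mathbb P_n-P\|_N\le K(\tau,b,N)\,n^{-1/2}. \tag{4.7}
$$

*The order in (4.6) cannot be improved in any model in which two leaves are dependent under $P$. The order in (4.7) cannot be improved if some marginal is nondegenerate.*

#### Preliminaries

We may assume $n\ge2$. Constants $K$ may change from line to line and depend on auxiliary exponents, but never on $n$ or the marginals. We use two elementary facts.

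**(F1)** If $|v_j-u_j|\le\theta(u_j)/2$ for all $j$, then $1/2\le\theta(v_j)/\theta(u_j)\le3/2$ and $\ell(v)\le K\ell(u)$.

**(F2)** If $U$ has uniform marginals, then $E[\ell(U)^m\theta(U_j)^{-q}]\le K$ for every $m\ge0$ and $q<1$. This follows from Hölder's inequality.

For a copula sample, let $R=(R_j^k)$ be its rank matrix. Let $R'$ be the rank matrix of the first $n-1$ points among themselves. With $E_0$ again referring to uniform points in the cube, define

$$
p_n(r)=(n!)^d\Pr[R=r]=E_0\Big[\prod_{k\le n}c(U^k)\,\Big|\,R=r\Big]>0. \tag{4.8}
$$

In the step at $I$, each input row has a score $\Psi_j(S(Y_j^i),W_j^i)$. Let $V^k$ be the vector of scores in output row $k$, and put

$$
L_I=c(V^n)\frac{p_{n-1}(R')}{p_n(R)}.
$$

**Auxiliary result 4.** *At each non-root node $J$, the scores are almost surely distinct points of $(0,1)$, and $F_J^{-1}$ maps each score to its row sum. Moreover, there is a coupling with*

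$$
E\,d_H(\boldsymbol X,\boldsymbol Z)\le2n\sum_{I\in\mathscr B}E(1-L_I)_+.
$$

*Proof.* Let every row keep its tie-breakers as it moves up the tree. Let $\lambda$ be the product of the leaf marginals and the uniform laws of these tie-breakers. An extended row determines the vector $v_I$ of scores of the children of each $I$.

Applying the weighting in (2.2) recursively, we see that

$$
\hat P=\Big(\prod_{I\in\mathscr B}c_I(v_I)\Big)\lambda
$$

is a probability measure whose leaf marginal is $P$. For continuous marginals, compare the density formula in [3]. The same induction shows that $\hat P$ is equivalent to $\lambda$, since the densities are positive.

Let $Q_n$ be the law of the extended output, and let $\rho_I$ denote the rank matrix of the children of $I$. We claim that

$$
Q_n=\Big(\prod_{I\in\mathscr B}p_n^I(\rho_I)\Big)\lambda^{\otimes n}. \tag{4.9}
$$

The inputs of a step are independent and exchangeable. Their rank vectors are therefore independent uniform permutations, independent of the sorted inputs. The step keeps the sorted inputs and replaces the uniform law of the rank matrix by the law of $R$. This multiplies the joint law by $p_n$, and (4.9) follows by induction. In particular $Q_n\ll\hat P^{\otimes n}$, which proves the assertions about scores.

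By (4.9), the density of $Q_{n-1}\otimes\hat P$ with respect to $Q_n$ is the product over $I$ of the expressions $L_I$, evaluated on the final array. Steps above $I$ only permute the rows produced at $I$. Both arrays are exchangeable, and $L_I$ is symmetric in the first $n-1$ rows. Thus each factor has the same law as at node $I$. Since $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$,

$$
\Delta:=\|Q_n-Q_{n-1}\otimes\hat P\|_{TV}\le\sum_IE(1-L_I)_+.
$$

Let $Q_n^{[k]}$ be the marginal law of the first $k$ rows. Then $\|Q_n-Q_n^{[n-1]}\otimes\hat P\|_{TV}\le2\Delta$. Project onto rows $1,\dots,k-1,n$ and use exchangeability to obtain

$$
\|Q_n^{[k]}-Q_n^{[k-1]}\otimes\hat P\|_{TV}\le2\Delta\qquad(k\le n).
$$

As in [7], generate the rows successively. At each stage, maximally couple the conditional law of the next output row with $\hat P$. The second sample is i.i.d., and each pair of rows differs with probability at most $2\Delta$. Now discard the tie-breakers. ∎

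**Auxiliary result 5.** *For a sample from a regular copula, there is a positive function $\Gamma$ of $U^1,\dots,U^n$ such that*

$$
\frac{p_{n-1}(R')}{p_n(R)}=E\Big[\frac{\Gamma}{c(U^n)}\,\Big|\,R\Big],
\qquad E\min(1,|\log\Gamma|)\le Kn^{-1/2}.
$$

*Proof.* We delete the last point and close the gap to its left in every coordinate. Let $s_j$ be the distance from $U_j^n$ to the next smaller $U_j^k$, or to $0$ if there is none. For $k<n$, put

$$
\tilde U_j^k=\frac{U_j^k-s_j\mathbf 1\{U_j^k>U_j^n\}}{1-s_j},
\qquad
\Gamma=\prod_{k<n}\frac{c(\tilde U^k)}{c(U^k)}.
$$

Under $E_0$, given $R$, the vectors of $n+1$ spacings in the different coordinates are independent and Dirichlet$(1,\dots,1)$. Deleting a specified spacing and renormalising gives the same Dirichlet law with $n$ parts. Thus $\tilde U$ has ranks $R'$ and independent uniform order statistics of size $n-1$ in its coordinates. It follows that $E_0[\prod_{k<n}c(\tilde U^k)\mid R]=p_{n-1}(R')$. Bayes' formula and (4.8) prove the identity.

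For the estimate, put $\psi(x,u)=x-\mathbf 1\{x>u\}$ and $\phi(x,u)=|\psi(x,u)|/\theta(x)$. Then

$$
\tilde U_j^k-U_j^k=\frac{s_j}{1-s_j}\psi(U_j^k,U_j^n).
$$

The function $\phi(x,u)$ equals $1/(1-x)$ for $x<u$ and $1/x$ for $x>u$. Hence $\phi\le1/\theta(u)$ and $\int_0^1\phi^{8/3}dx\le K\theta(u)^{-5/3}$. For $U\sim C$, Hölder's inequality gives

$$
E\big[\ell(U)^{2b}\phi(U_j,u)^2\big]\le K\theta(u)^{-5/4}. \tag{4.10}
$$

Define

$$
A_j=\sum_{k<n}\partial_j\log c(U^k)\,\psi(U_j^k,U_j^n),
\qquad
B_j=\sum_{k<n}\ell(U^k)^b\phi(U_j^k,U_j^n)^2.
$$

We have $E[\partial_j\log c(U)\mid U_j]=0$. To see this, note that (4.5) and (F2) make $\partial_jc$ integrable when $u_j$ is restricted to a compact subinterval of $(0,1)$. Since the $j$-th marginal density is constant, Fubini's theorem gives $\int\partial_jc\,du_{-j}=0$ for almost every $u_j$.

Given $U^n$, the terms of $A_j$ are therefore independent and centred. Also $\Pr[s_j>t\mid U^n]\le(1-t)^{n-1}$. Together with (4.10), these facts give

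$$
E[A_j^2+B_j\mid U^n]\le Kn\,\theta(U_j^n)^{-5/4},
\qquad E[s_j^2\mid U^n]\le2n^{-2}. \tag{4.11}
$$

If $s_j\le\theta(U_j^n)/4$ for every $j$, then (F1) applies on each segment from $U^k$ to $\tilde U^k$. Taylor's formula and (4.5) then give $|\log\Gamma|\le K\sum_j(s_j|A_j|+s_j^2B_j)$. Using $\min(1,x)\le\sqrt x$, we obtain in all cases

$$
\min(1,|\log\Gamma|)\le K\sum_j\Big(\sqrt{s_j/\theta(U_j^n)}+s_j|A_j|+s_j\sqrt{B_j}\Big).
$$

By (4.11) and the Cauchy–Schwarz inequality, the conditional expectation given $U^n$ is at most $Kn^{-1/2}\sum_j\theta(U_j^n)^{-5/8}$. Now apply (F2). ∎

It remains to compare $V^n$ with $U^n$. Since $\log c$ may be steep near the boundary, we need a weighted estimate for the scores. For $0<\gamma<1/2$, put

$$
h_\gamma(x)=\int_{1/2}^x\theta(y)^{-\gamma}dy.
$$

For $x\in(0,1)$ and $y\in[0,1]$, direct integration gives

$$
|h_\gamma(y)-h_\gamma(x)|\le K\min\big(|y-x|\theta(x)^{-\gamma},\,|y-x|^{1-\gamma}\big). \tag{4.12}
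$$

For a sample in $[0,1]$ with empirical distribution function $H$, define

$$
D_\gamma=\sup_{x\in[0,1]}|h_\gamma(H(x))-h_\gamma(x)|.
$$

For an i.i.d. uniform sample, $(H(x)-x)/(1-x)$ is a martingale. Doob's inequality gives $E\sup_{x\le a}|H(x)-x|^2\le8a/n$ for $a\le1/2$. Apply (4.12) on the dyadic intervals $(a/2,a]$, sum, and argue symmetrically near $1$. Since $\gamma<1/2$, this yields

$$
ED_\gamma^2\le K/n\qquad\text{for i.i.d. uniform samples}. \tag{4.13}
$$

The next proof is a weighted form of the monotone comparison used for sum distributions in [6].

**Auxiliary result 6.** *For every $\gamma\in(0,1/2)$, the scores at every non-root node satisfy $ED_\gamma\le Kn^{-1/2}$.*

*Proof.* At a leaf this follows from (4.13). Assume the claim, for all exponents, at the children of $I$. Fix $\gamma<\gamma'<1/2$. Write $h=h_{\gamma'}$, acting coordinatewise on vectors, and $\omega=h(1)$.

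Let $T$ be the sum of the quantities $D_{\gamma'}$ for the scores of the $d$ children and for the $d$ coordinates of the copula sample. Since $V_j^k$ and $U_j^k$ have the same rank,

$$
|h(V_j^k)-h(U_j^k)|\le T\quad\text{for all }j,k,
\qquad ET\le Kn^{-1/2}. \tag{4.14}
$$

**Step 1: deterministic shifts.** For $U\sim C$, the vector $\xi=h(U)$ has density $f(h(u))=c(u)\prod_j\theta(u_j)^{\gamma'}$ on $(-\omega,\omega)^d$. By (4.5),

$$
|\nabla\log f(\xi)|\le K\ell(U)^b\sum_j\theta(U_j)^{\gamma'-1}.
$$

By (F2), this has $L^p$ norm at most $K$ for $p=1/(1-\gamma)$.

The mass within distance $\eta$ of the boundary is $O(\eta^{1/(1-\gamma')})=o(\eta)$. Multiplying by cutoffs with gradient $O(1/\eta)$ shows that the extension of $f$ by zero belongs to $W^{1,1}(\mathbb R^d)$.

Let $W$ be independent and uniform, and let $e=(1,\dots,1)$. For any Borel set $B$, the function $\pi(t)=\Pr[(\xi+te,W)\in B]$ is therefore continuously differentiable. Hölder's inequality gives $|\pi'|\le K\pi^\gamma$. Applying this also to the complement of $B$ gives $|\pi'|\le K\theta(\pi)^\gamma$. Hence

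$$
|h_\gamma(\pi(t))-h_\gamma(\pi(0))|\le K|t|. \tag{4.15}
$$

**Step 2: monotonicity.** For $y\in(-\omega,\omega)^d$, define

$$
\Lambda(y,w)=\Psi_I\Big(\sum_jF_j^{-1}(h^{-1}(y_j)),w\Big).
$$

Outside this cube, set $\Lambda=0$ if some $y_j\le-\omega$, and $\Lambda=1$ otherwise. The resulting function is nondecreasing in $y$.

The scores at $I$ are $\Lambda(h(V^k),W^k)$, where the $W^k$ are fresh tie-breakers. Let $H$ be their empirical distribution function. For fixed $t$, let $H_t$ and $\bar H_t$ be the empirical and true distribution functions of the i.i.d. variables $\Lambda(h(U^k)+te,W^k)$. Then $\bar H_0$ is uniform, and (4.14) gives $H_t\le H\le H_{-t}$ whenever $t\ge T$.

By (4.15), on the event $t\ge T$ the scores at $I$ satisfy

$$
D_\gamma\le Kt+M_t,\qquad
M_t=\max_\pm\sup_x|h_\gamma(H_{\pm t}(x))-h_\gamma(\bar H_{\pm t}(x))|.
$$

For every deterministic $t$, the quantile transform and (4.13) give $EM_t^2\le K/n$.

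**Step 3: the random shift.** Put $t_i=2^i/\sqrt n$ for $i\ge0$, and use the smallest $t_i\ge T$. Since $M_t\le t+M_t^2/t$,

$$
D_\gamma\le K(T+n^{-1/2})+\sum_{i\ge0}M_{t_i}^2/t_i.
$$

The expectation of the right-hand side is at most $Kn^{-1/2}$. ∎

*Proof of Theorem 4.6.*

**Step 1: upper bounds.** Fix $I\in\mathscr B$. The vector $V^n$ is determined by $R$ and the inputs with their tie-breakers. These inputs are independent of the copula sample. Auxiliary result 5 and conditional Jensen's inequality give

$$
\begin{aligned}
E(1-L_I)_+&\le E\Big(1-\Gamma\frac{c(V^n)}{c(U^n)}\Big)_+\\
&\le Kn^{-1/2}+E\min\big(1,|\log c(V^n)-\log c(U^n)|\big).
\end{aligned} \tag{4.16}
$$

Take $h=h_{1/4}$. If $|h(v_j)-h(u_j)|\le t$ for all $j$, then

$$
\min\big(1,|\log c(v)-\log c(u)|\big)\le Kt\,\ell(u)^b\sum_j\theta(u_j)^{-3/4}. \tag{4.17}
$$

Indeed, within the box in (F1) we have $|v_j-u_j|\le Kt\,\theta(u_j)^{1/4}$, and (4.5) applies. Outside that box, $Kt\ge\theta(u_j)^{3/4}$ for some $j$, so the right-hand side is at least one for a suitable $K$.

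Let $T'$ be the sum of the quantities $D_{1/4}$ for the children's scores and for the coordinates of $U^1,\dots,U^{n-1}$. It is independent of $U^n$. Auxiliary result 6 and (4.13) give $ET'\le Kn^{-1/2}$.

The number $R_j^n/n$ is within $1/n$ of the empirical distribution function of $U_j^1,\dots,U_j^{n-1}$ evaluated at $U_j^n$. Thus (4.12) gives

$$
|h(V_j^n)-h(U_j^n)|\le T'+Kn^{-3/4}.
$$

By (4.17), independence and (F2), the last expectation in (4.16) is at most $Kn^{-1/2}$. Auxiliary result 4 now proves (4.6). Comparison with the empirical measure of $\boldsymbol Z$ proves (4.7).

**Step 2: lower bounds.** If leaves $J,J'$ are dependent, choose $s,t$ such that $\mathbf 1\{x_J\le s\}$ and $\mathbf 1\{x_{J'}\le t\}$ have nonzero covariance under $P$. Put

$$
\zeta(x)=n^{-1/2}\sum_k\big(\mathbf 1\{x_J^k\le s\}+\mathbf 1\{x_{J'}^k\le t\}-F_J(s)-F_{J'}(t)\big).
$$

Reordering only permutes the independent leaf samples, so the two binomial counts in $\zeta(\boldsymbol X)$ are independent. Therefore $\zeta(\boldsymbol X)$ and $\zeta(\boldsymbol Z)$ have centred normal limits with different variances. Their second moments are bounded, so $E|\zeta(\boldsymbol X)|-E|\zeta(\boldsymbol Z)|$ has a nonzero limit. As $|\zeta(x)-\zeta(z)|\le2d_H(x,z)/\sqrt n$, every sequence of couplings satisfies $\liminf n^{-1/2}E\,d_H>0$.

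Finally, suppose $0<F_J(s)<1$. The mean error on the half-space $\{x_J\le s\}$ is that of a binomial proportion, which has exact order $n^{-1/2}$. ∎

### 4.3 A word on singular copulas

If condition (a) is dropped, even convergence of distribution functions can fail.

**Example 4.7.** Take the tree with leaves $(1,1),(1,2),2$, all uniform on $(0,1)$. Let $C_1$ be countermonotone and $C_\varnothing$ comonotone. Then $X_{1,1}+X_{1,2}=1$ under $P$, so $X_{1,1}$ and $X_2$ are independent under $P$.

Let $A_{(r)}$ and $B_{(r)}$ be the order statistics of the first two leaf samples. The algorithm forms the rows $(A_{(r)},B_{(n+1-r)})$. By weak convergence of the uniform quantile process,

$$
\sqrt{n/2}\,\big(A_{(\lceil nu\rceil)}+B_{(n+1-\lceil nu\rceil)}-1\big)
$$

converges in distribution, in the supremum norm, to a Brownian bridge $\beta(u)$. At the root, the rows are ranked by this fluctuation.

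Almost surely, every level set of $\beta$ is Lebesgue null. By the continuous mapping theorem, the empirical law of $(X_{1,1},X_2)$ converges in distribution to the image of Lebesgue measure under

$$
u\longmapsto\big(u,\ \mathrm{Leb}\{v:\beta(v)\le\beta(u)\}\big).
$$

This random measure is carried by a graph, so it is never uniform on the square. The empirical distribution function therefore does not converge uniformly to that of $P$, even in probability.

## 5 Conclusion

The original reordering algorithm produces an almost i.i.d. tree dependent sample exactly when the tree dependent law is absolutely continuous with respect to the product of its marginals. The MRA obeys the same criterion, so its additional cost is not needed for consistency. For regular copulas, the joint distribution function and all sub-portfolios, including the one in Example 1.1, are approximated at the Monte Carlo rate.

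We have not determined the best dependence of the constant in Theorem 4.6 on the depth of the tree. Nor have we characterised the singular models for which distribution functions still converge, although convergence in total variation fails.

## Appendix: Regular copula families

Write $\mathcal D_j=\theta(u_j)\partial_j$. Since

$$
\theta(u_i)\theta(u_j)\partial_i\partial_j=\mathcal D_i\mathcal D_j-\mathbf 1\{i=j\}(1-2u_j)\mathcal D_j,
$$

it suffices to bound the first two $\mathcal D$-derivatives of $\log c$ by powers of $\ell$. The condition is invariant under reflections $u_j\mapsto1-u_j$, so it passes to survival copulas.

**Frank copulas.** The density is positive and smooth on the closed cube, which gives (4.5) immediately.

**Gaussian and Student copulas.** Let $x=x(u)$ be the univariate quantile function and $f$ the univariate density. Then

$$
\mathcal Dx=\theta(u)/f(x),\qquad
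\mathcal D^2x=(1-2u)\mathcal Dx-\frac{f'(x)}{f(x)}(\mathcal Dx)^2.
$$

In the Gaussian case, Mills' inequality gives $\mathcal Dx=O(1)$ and $\mathcal D^2x=O(1+|x|)$. The function $\log c$ is quadratic in the $x_j$, and $|x_j|=O(\ell)$.

In the Student case, $\mathcal Dx$ and $\mathcal D^2x$ are $O(1+|x|)$, and

$$
\log c=\text{const}-\frac{\nu+d}2\log\Big(1+\frac{x^\top\Sigma^{-1}x}\nu\Big)+\frac{\nu+1}2\sum_j\log\Big(1+\frac{x_j^2}\nu\Big).
$$

Its first and second $x$-derivatives are $O((1+|x_j|)^{-1})$ and $O((1+|x_i|)^{-1}(1+|x_j|)^{-1})$, respectively. The chain rule gives the required bounds in both cases.

**Clayton copulas, $\alpha>0$.** With $A=\sum_ju_j^{-\alpha}-d+1$,

$$
\log c=\text{const}-(\alpha+1)\sum_j\log u_j-(d+1/\alpha)\log A.
$$

Since $A\ge u_j^{-\alpha}$, the first two derivatives under the operators $u_j\partial_j$ are bounded. The same then holds for $\mathcal D_j=(1-u_j)u_j\partial_j$.

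**Gumbel copulas, $\alpha\ge1$.** Put $x_j=-\log u_j$ and $A=(\sum_jx_j^\alpha)^{1/\alpha}\le\ell$. Differentiating the generator $\exp(-t^{1/\alpha})$ repeatedly gives

$$
c=e^{-A}A^{-\alpha d}q(A)\prod_jx_j^{\alpha-1}e^{x_j},
$$

where $q$ is a nonzero polynomial with nonnegative coefficients. Under the operators $x_j\partial_{x_j}$, the first two derivatives of $\log x_j$, $\log A$ and $\log q(A)$ are bounded. Those of $x_j$ and $A$ are $O(\ell)$. Finally, $\mathcal D_j=-\chi(x_j)x_j\partial_{x_j}$ with $\chi(x)=(1-e^{-x})/x$, and both $\chi$ and $x\chi'$ are bounded.
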